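# The best Wasserstein rate for minimal variance branching approximations of the Zakai equation on the torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crisan, Gaines, and Lyons approximate the solution of the Zakai equation by $n$ particles of equal mass which branch $n$ times, independently and with minimal variance. We ask whether some dependence among the offspring numbers would bring the cloud of particles closer to the filter. We treat a smooth elliptic signal on the $d$-dimensional torus, a smooth nonconstant observation function, and almost every observation path. We find the exact order of the expected bounded Lipschitz (Wasserstein) error, both for independent branching and for the best minimal variance scheme. Independence is optimal in order if and only if $d\ge4$. The rate is then $n^{-1/4}\sqrt{\log n}$ for $d=4$ and $n^{-1/(2d-4)}$ for $d\ge5$, which is slower than for an independent sample. For $d\ge5$ the lower bound holds for every conditionally unbiased rule for copying and deleting particles of equal mass at each step, with free or fixed population size.

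**Key words.** nonlinear filtering, Zakai equation, particle filters, resampling, optimal matching

**AMS subject classifications.** 93E11, 65C35, 60G57, 60J80

## 1. Introduction

In nonlinear filtering, a Markov process $X$ is seen only through
$$Y_t=\int_0^th(X_s)\,ds+W_t,$$
where $W$ is an independent Brownian motion. The conditional law $\pi_t$ of $X_t$ is the normalization of the solution $p_t$ of the Zakai equation. Crisan, Gaines, and Lyons [7] approximate $p_t$ by particles of mass $1/n$ which move as the signal does. At the multiples of $1/n$, each particle is replaced by a random number of copies, whose mean is the likelihood of its last piece of trajectory.

In [7], each offspring number has the least variance that its mean permits, and the offspring numbers are independent. The first choice is clearly an optimization. The second looks like a convenience, and much later work is devoted to correlating the offspring numbers. How much can be gained in this way, if the output is judged as a picture of the whole conditional law?

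We answer this for a smooth elliptic signal on the torus $\mathbb T^d$ and a smooth nonconstant $h$. For almost every $Y$, the expected bounded Lipschitz distance to $p_1$ has the following order.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|---|
| the system of [7] | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/4}\sqrt{\log n}$ | $n^{-1/(2d-4)}$ |
| best minimal variance scheme | $n^{-1/2}$ | $n^{-1/2}\sqrt{\log n}$ | $n^{-1/3}$ | $n^{-1/4}\sqrt{\log n}$ | $n^{-1/(2d-4)}$ |
| $n$ independent draws from $\pi_1$ | $n^{-1/2}$ | $n^{-1/2}\sqrt{\log n}$ | $n^{-1/3}$ | $n^{-1/4}$ | $n^{-1/d}$ |

The last line, where the distance is to $\pi_1$, is classical [1], [19]. Below dimension four, a suitable dependence makes the cloud as good as an exact sample. From dimension four on, no dependence improves the order. For $d\ne4$, the second line is unchanged if the requirement of minimal variance is dropped.

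The obstruction is that numbers of particles are integers. On a fixed proportion of the steps, all particles in a certain region have mean offspring number about $1+cn^{-1/2}$. A group of far fewer than $\sqrt n$ of them must then grow, on average, by a small fraction of one particle. It can do so only by fluctuating, however the decisions are coupled. For $d\ge4$, such small groups determine the order of the transport distance.

Section 2 collects facts about the filter, and section 3 defines the schemes and states the two theorems. The upper bounds are proved in section 4. Section 5 prepares the lower bounds, which are proved in section 6 for $d\ge5$ and in section 7 for $d\le4$. Section 8 discusses consequences for implementation.

The closest earlier work falls into the following groups.

- **Rates for a given scheme.** For a fixed test function, the estimates of [7] bound the branching error by a multiple of $n^{-1/4}$, and Crisan [6] found the exact rate. Kouritzin and Sun [16] use Fourier analysis to obtain upper bounds in Sobolev norms of order below $-d/2$. Those norms are too weak to see the transition above. A lower bound for repeated multinomial resampling, in a particular example, appears in [21].
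- **Optimality in one step.** The tree based algorithm of Crisan and Lyons [8] is a dependent minimal variance scheme. Gerber, Chopin, and Whiteley [13] analyze resampling along the Hilbert curve. Li, Wang, Deng, and Liu [18] prove that this ordering has the best variance rate among ordered stratified schemes. They also show that one such step moves a cloud of $N$ particles by $O(N^{-1/d})$ in Wasserstein distance. Our scheme for $d\le3$ adapts their construction.
- **Frequent resampling.** Chopin, Singh, Soto, and Vihola [5] compare several schemes as the time step $\delta$ tends to zero, with a fixed population and weights $1+O(\delta)$. For weights $1+O(\sqrt\delta)$, Hairer and Weare [14] show that standard diffusion Monte Carlo degenerates, and repair it by attaching tickets to the particles.
- **Optimal matching.** With bounded branching rates, one has the same bounds as for independent sampling [11]. The critical dimension four and the exponent $1/(d-2)$ are known for the occupation measure of a single diffusion [15], [20]. The first line of the table has that form, with time horizon $\sqrt n$.

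The main new point is a sharp lower bound on the error accumulated over all steps, valid under arbitrary dependence. We know of no earlier bound of this kind. Its proof borrows the covering by families of Dawson and Hochberg [10], and the stopped multiscale test function of Ajtai, Komlós, and Tusnády [1] (see also [19]). Those arguments rest on independence, which we replace by martingale inequalities.

## 2. The filtering problem along a fixed observation path

Let $X$ be a diffusion on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with an arbitrary initial law $\pi_0$. Its generator $A$ is uniformly elliptic and has smooth coefficients. Let $h:\mathbb T^d\to\mathbb R^m$ be smooth and not constant. These assumptions hold throughout.

We write $\|f\|$ for the supremum norm. For a signed measure $\nu$, put
$$\|\nu\|_*=\sup\{\nu(f):\ \|f\|\le1,\ \operatorname{Lip}f\le1\}.$$
On probability measures this is equivalent to the Wasserstein distance $W_1$.

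For a trajectory $V$ of the signal, define
$$L_{s,t}(V)=\exp\Big(h(V_s)\cdot(Y_t-Y_s)+\int_s^t(Y_t-Y_r)\cdot dh(V_r)-\frac12\int_s^t|h(V_r)|^2dr\Big).\tag{1}$$
After an integration by parts, this is the usual likelihood. In the form (1) it makes sense for a fixed continuous path $Y$. Let
$$\Psi_{s,t}f(x)=E[f(V_t)L_{s,t}(V)\mid V_s=x],\qquad\gamma_{s,t}(x)=e^{h(x)\cdot(Y_t-Y_s)}.$$
Then $\Psi_{s,t}\Psi_{t,u}=\Psi_{s,u}$, $p_t(f)=\pi_0(\Psi_{0,t}f)$, and $\pi_t=p_t/p_t(1)$.

From here on $Y$ is fixed, and $P$ and $E$ refer to the simulation only. The positive constants $c$ and $C$ may change from line to line. They depend on the model and on $Y$, but not on $n$ or the scheme. For $\xi\in\mathbb Z^d$, put $e_\xi(x)=e^{2\pi i\xi\cdot x}$ and $\langle\xi\rangle^2=1+|\xi|^2$.

**LEMMA 2.1.** *Let $0\le s<t\le1$ and $\tau=t-s$. The operator $\Psi_{s,t}$ has a kernel $\psi$ such that, for $|\alpha|\le1$ and $|\beta|\le2$,*
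$$\psi(x,z)\ge c\tau^{-d/2}e^{-C|x-z|^2/\tau},\qquad|\partial_x^\alpha\partial_z^\beta\psi(x,z)|\le C\tau^{-(d+|\alpha|+|\beta|)/2}e^{-c|x-z|^2/\tau}.\tag{2}$$
*The transition density of $X$ satisfies the same bounds. Moreover,*
$$\|\Psi_{s,t}f-\gamma_{s,t}f\|+\sqrt\tau\,\|\nabla(\Psi_{s,t}f-\gamma_{s,t}f)\|\le C\tau\|f\|_{C^2},\tag{3}$$
$$\|\Psi_{s,t}e_\xi\|+\langle\xi\rangle^{-1}\|\nabla\Psi_{s,t}e_\xi\|\le C(1+\tau\langle\xi\rangle^2)^{-1}.\tag{4}$$

*Proof.* By the pathwise form of the filtering equation [9], the function $u_s=e^{h\cdot Y_s}\Psi_{s,t}f$ solves
$$\partial_su+A_su=0,\qquad A_su=e^{h\cdot Y_s}A(e^{-h\cdot Y_s}u)-\tfrac12|h|^2u.$$
The principal part of $A_s$ is that of $A$. All its coefficients, and all their space derivatives, are bounded and continuous. For such equations, the fundamental solution satisfies the Gaussian lower bound [2] and the derivative bounds [12, Chap. 9] displayed in (2). Periodizing and multiplying by the smooth positive factors $e^{-h(x)\cdot Y_s}$ and $e^{h(z)\cdot Y_t}$ gives (2).

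Let $\Gamma$ be the propagator of this equation. Then
$$u_s-u_t=\int_s^t\Gamma_{s,r}A_ru_t\,dr.$$
The integrand is bounded by $C\|f\|_{C^2}$, and its gradient by $C(r-s)^{-1/2}\|f\|_{C^2}$. This proves (3).

If $\tau\langle\xi\rangle^2\le2$, then (4) follows from (3). Otherwise, integrate by parts twice in $z$ and use (2). □

In particular, $c\le\Psi_{s,t}1\le C$, and $p_1$ has a density lying between $c$ and $C$.

Put $\delta=1/n$, $t_k=k\delta$, $\Delta_k=Y_{t_{k+1}}-Y_{t_k}$, and $b_k=1+\sqrt n|\Delta_k|$. We call the interval $[t_k,t_{k+1}]$ *step $k$*. Given a unit vector $v\in\mathbb R^m$, step $k$ is *good* for $v$ if
$$v\cdot\Delta_k\ge\sqrt\delta\quad\text{and}\quad|\Delta_k|\le2\sqrt\delta.$$

**LEMMA 2.2.** *For almost every $Y$, the following hold for all large $n$.*

(i) *The oscillation of $Y$ on each step is at most $n^{-2/5}$.*

(ii) *$b_{n-i}+\dots+b_{n-1}\le C(i+\log n)$ for $1\le i\le n$.*

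(iii) *For every unit vector $v$, any $i\ge n^{1/3}$ consecutive steps include at least $ci$ that are good for $v$.*

*Proof.* The law of $Y$ on $[0,1]$ is equivalent to Wiener measure, under which the $\sqrt n\Delta_k$ are independent standard Gaussian vectors. Each claim follows from Chernoff's bound, a union bound, and the Borel–Cantelli lemma. For (iii), apply these to the condition $v'\cdot\Delta_k\ge1.2\sqrt\delta$, $|\Delta_k|\le2\sqrt\delta$, with $v'$ in a finite $0.1$-net of the sphere. □

We fix such a path and always take $n$ large.

## 3. The branching schemes and the main results

A *scheme* is a particle system adapted to a filtration $\mathcal F_0\subset\mathcal F_0'\subset\mathcal F_1\subset\cdots\subset\mathcal F_n$ and of the following form.

*Initial condition.* There are $N$ independent particles with law $\pi_0$, each of mass $w_0=1/N$.

*Evolution during step $k$.*

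1. At time $t_k$ the particles have positions $x_j$ and a common mass $w_k$. We write $U_k=w_k\sum_j\delta_{x_j}$.
2. Given $\mathcal F_k$, they move independently as the signal does, along trajectories $V^j$ ending at points $x_j'$. These trajectories are $\mathcal F_k'$-measurable. Put $\mu_j=L_{t_k,t_{k+1}}(V^j)$.
3. Particle $j$ is replaced by $q_j\in\{0,1,2,\dots\}$ particles at $x_j'$, each of mass $w_{k+1}=\bar\mu_kw_k$, where
$$E[q_j\mid\mathcal F_k']=\lambda_j:=\mu_j/\bar\mu_k.\tag{5}$$

We allow two normalizations. In a *free* scheme, $\bar\mu_k=1$ for all $k$. In a scheme of *fixed size*, $\bar\mu_k=N^{-1}\sum_j\mu_j$ and $\sum_jq_j=N$ for all $k$.

The joint law of the $q_j$ is otherwise arbitrary. It may depend on the whole past of the system and on the whole path $Y$. Multinomial, residual, stratified, and systematic resampling are all included, with any ordering of the particles.

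A scheme has *minimal variance* if $q_j\in\{\lfloor\lambda_j\rfloor,\lceil\lambda_j\rceil\}$ always. The *independent scheme* is the free minimal variance scheme in which the $q_j$ are independent given $\mathcal F_k'$. With $N=n$, it is the system of [7].

The output at time 1 is $U_n$. Let $\bar U_n=U_n/U_n(1)$, defined arbitrarily on extinction, and let
$$\mathcal E_n=E\|U_n-p_1\|_*.$$

**THEOREM 3.1.** *Let $N=n$, and put*
$$r_n=\begin{cases}n^{-1/2},&d=1,\\ n^{-1/2}\sqrt{\log n},&d=2,\\ n^{-1/3},&d=3,\\ n^{-1/4}\sqrt{\log n},&d=4,\\ n^{-1/(2d-4)},&d\ge5.\end{cases}$$
*Under the assumptions of section 2, the following hold for almost every $Y$ as $n\to\infty$.*

(i) *For the independent scheme, $\mathcal E_n\asymp\max(r_n,n^{-1/4})$.*

(ii) *The infimum of $\mathcal E_n$ over all minimal variance schemes is of order $r_n$.*

(iii) *If $d\ne4$, the infimum over all schemes is also of order $r_n$. If $d=4$, it is at least $cn^{-1/4}$.*

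In high dimension we can separate the number of particles from the number of steps. The lower bound then holds in probability, and also for the normalized filter.

**THEOREM 3.2.** *Let $d\ge5$ and $N=\lceil n^a\rceil$ with $a>1/2$ fixed. Put*
$$R_n=\max\big\{N^{-1/d},\ (\sqrt n/N)^{1/(d-2)}\big\}.$$
*Under the assumptions of section 2 and for almost every $Y$, the independent scheme satisfies $\mathcal E_n\le CR_n$. For any sequence of schemes with $\mathcal E_n\to0$, and any $\kappa>0$,*
$$\limsup_{n\to\infty}P\big(\min\{\|U_n-p_1\|_*,\|\bar U_n-\pi_1\|_*\}\le\kappa R_n\big)\le C\sqrt\kappa.\tag{6}$$
*In particular, the infimum of $\mathcal E_n$ over all schemes is of order $R_n$.*

We record two facts which hold for every scheme.

**REMARK 3.3.** *For bounded $f$, the process $M_k(f)=U_k(\Psi_{t_k,1}f)$ is a martingale with mean $p_1(f)$ and final value $U_n(f)$.*

Indeed, put $g=\Psi_{t_{k+1},1}f$. Since $w_{k+1}\lambda_j=w_k\mu_j$,
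$$M_{k+1}(f)-M_k(f)=w_k\sum_j\big(\mu_jg(x_j')-E[\mu_jg(x_j')\mid\mathcal F_k]\big)+w_{k+1}\sum_j(q_j-\lambda_j)g(x_j').\tag{7}$$
We call the two sums the *motion term* and the *branching term*. They are centered given $\mathcal F_k$ and $\mathcal F_k'$, respectively. The same computation applies to the descendants of any one particle. It follows that $EU_k=p_{t_k}$, that the expected population is at most $CN$, and that $\|M_k-p_1\|_*$ is a submartingale.

**REMARK 3.4.** *Write $\mu_j=\exp(h(x_j)\cdot\Delta_k+\rho_j)$. Conditionally on $\mathcal F_k$,*
$$E|e^{\rho_j}-1|^2+E|x_j'-x_j|^2\le C\delta,\qquad E|\mu_j-1|\le C\sqrt\delta\,b_k,\tag{8}$$
$$P\big(|\rho_j|>n^{-3/4}\ \text{or}\ |x_j'-x_j|>n^{-2/5}\big)\le Ce^{-cn^{1/5}}.\tag{9}$$

By (1) and Lemma 2.2(i), $\rho_j$ is the sum of a term of size $O(\delta)$ and a continuous martingale with bracket at most $Cn^{-9/5}$. The exponential martingale inequality and (2) give both displays.

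## 4. The upper bounds

For $0<\varepsilon\le1$ we use the smoothing inequality (cf. [3])
$$\|\nu\|_*\le C\varepsilon|\nu|(\mathbb T^d)+C\Big(\sum_{|\xi|\le1/\varepsilon}\langle\xi\rangle^{-2}|\nu(e_\xi)|^2\Big)^{1/2}.$$
To see this, convolve the test function with a Jackson kernel whose spectrum lies in $\{|\xi|\le1/\varepsilon\}$. This changes the function by at most $C\varepsilon$ and does not increase its $H^1$ norm. Then apply the Cauchy–Schwarz inequality. Consequently,
$$\mathcal E_n\le C\varepsilon+C\Big(\sum_{|\xi|\le1/\varepsilon}\langle\xi\rangle^{-2}\operatorname{Var}U_n(e_\xi)\Big)^{1/2}.\tag{10}$$

**PROPOSITION 4.1.** *The independent scheme satisfies the upper bounds in Theorems 3.1(i) and 3.2.*

*Proof.* Fix $\xi$ and put $\theta_k=(1+(1-t_{k+1})\langle\xi\rangle^2)^{-1}$. Direct summation gives the first of the following bounds. Summation by parts and Lemma 2.2(ii) give the second:
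$$\sum_k\theta_k^2\le C(1+n\langle\xi\rangle^{-2}),\qquad\sum_kb_k\theta_k^2\le C(\log n+n\langle\xi\rangle^{-2}).\tag{11}$$
We add the variances in (7), with $f=e_\xi$. The initial sample contributes at most $C/N$.

*The motion terms.* Compare $\mu_jg(x_j')$ with $e^{h(x_j)\cdot\Delta_k}g(x_j)$. By (4) and (8), its conditional variance is at most $C\min(1,\delta\langle\xi\rangle^2)\theta_k^2$. By (11), the motion terms contribute at most $C/N$ in total. This holds for every free scheme.

*The branching terms.* The conditional variance of $q_j$ is at most $|\mu_j-1|$. These terms therefore contribute at most $CN^{-1}\sqrt\delta\sum_kb_k\theta_k^2$.

Altogether,
$$\operatorname{Var}U_n(e_\xi)\le CN^{-1}\big(1+\sqrt n\,\langle\xi\rangle^{-2}\big).$$
For $d\le4$ and $N=n$, take $\varepsilon=n^{-1/4}$. The sum in (10) is then at most $Cn^{-1/2}\sum_{|\xi|\le1/\varepsilon}\langle\xi\rangle^{-4}$, which gives the stated rates. For $d\ge5$, take $\varepsilon=R_n$. The sum is at most $CN^{-1}(\varepsilon^{2-d}+\sqrt n\,\varepsilon^{4-d})\le C\varepsilon^2$. □

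**PROPOSITION 4.2.** *If $d\le3$ and $N=n$, there is a free minimal variance scheme with $\mathcal E_n\le Cr_n$.*

*Proof.* Write $\mu_j=n_j\pm u_j$, where $n_j$ is a nearest integer and $0\le u_j\le1/2$. We shall take $q_j=n_j\pm B_j$, with $B_j$ a Bernoulli variable of mean $u_j$. The particles with sign $+$ and those with sign $-$ are treated separately and independently. Consider one class, and let $S=\sum u_j$ over it.

Order the points $x_j'$ along the Hilbert curve, a surjection $[0,1]\to\mathbb T^d$ that is Hölder continuous with exponent $1/d$. In this order, divide $[0,S)$ into half-open intervals $I_j$ of lengths $u_j$.

Let $\omega_0,\omega_1,\dots$ be independent and uniform on $[0,1/2)$. According to independent fair coins, put
$$\zeta_i=i+\omega_i\qquad\text{or}\qquad\zeta_i=i+\tfrac12+\omega_{i+1}.$$
Then $\zeta_i$ is uniform on $[i,i+1)$, the sequence is 1-dependent, and $\zeta_{i+1}-\zeta_i\ge1/2$. Hence $B_j=\#\{i:\zeta_i\in I_j\}$ is a Bernoulli variable of mean $u_j$.

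With $G=\sum_jg(x_j')1_{I_j}$, we have $\sum_jB_jg(x_j')=\sum_iG(\zeta_i)$. The conditional variance of this sum is at most $3\sum_i\operatorname{Var}G(\zeta_i)$.

For $i+1\le S$, the particles whose intervals meet $[i,i+1)$ lie on an arc of the curve of parameter length $l_i$, and $\sum l_i\le1$. Thus $\operatorname{Var}G(\zeta_i)\le C\|\nabla g\|^2l_i^{2/d}$. Hölder's inequality now bounds the conditional variance by
$$C\min\big\{(1+S)\|g\|^2,\ \|g\|^2+S^{(1-2/d)_+}\|\nabla g\|^2\big\}.$$
By (8), $ES\le C\sqrt n\,b_k$.

If $d\le2$ and $|\xi|\le\sqrt n$, then (4) and (11) show that the branching terms contribute at most $C/n$ to $\operatorname{Var}U_n(e_\xi)$. The claim follows from (10) with $\varepsilon=n^{-1/2}$.

If $d=3$ and $|\xi|\le n^{1/3}$, we use $ES^{1/3}\le Cn^{1/6}b_k$ and obtain
$$\operatorname{Var}U_n(e_\xi)\le Cn^{-1}+C\min\{n^{-1/2}\langle\xi\rangle^{-2},\ n^{-5/6}\}.$$
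Take $\varepsilon=n^{-1/3}$ and split the sum in (10) at $|\xi|=n^{1/6}$. Each part is $O(n^{-2/3})$. □

## 5. Preliminaries for the lower bounds

The first lemma is a variant of Burkholder's weak type inequality for the square function [4]. It lets us bound $L^1$ norms from below even if a scheme concentrates its variance on rare events. For $\sigma>0$ and $x\ge0$, put
$$\Phi_\sigma(x)=\min(x^2/\sigma,\,x).$$

**LEMMA 5.1.** *Let $S_0,\dots,S_I$ be integrable, adapted to a filtration $(\mathcal G_i)$, and valued in a separable Hilbert space with norm $|\cdot|$. Put $\hat S_i=E[S_i\mid\mathcal G_{i-1}]$. Then*
$$\sum_iE\big[\Phi_\sigma(|S_i-\hat S_i|);\ |\hat S_i|\le\sigma\big]\le4E\Big[|S_I|+\sum_i|\hat S_i-S_{i-1}|\Big].\tag{12}$$
*If $S$ is a martingale with $S_0=0$, and $\mathcal V=\sum_iE[\Phi_\sigma(|S_i-S_{i-1}|)\mid\mathcal G_{i-1}]$, then*
$$E\min(\mathcal V,\sigma)\le5E|S_I|.\tag{13}$$
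*Both inequalities also hold conditionally on $\mathcal G_0$.*

*Proof.* Let $F(u)=|u|^2/(4\sigma)$ for $|u|\le2\sigma$, and $F(u)=|u|-\sigma$ otherwise. This function is convex, $C^1$, and 1-Lipschitz, and $0\le F(u)\le|u|$.

The quantity $F(u+v)-F(u)-\nabla F(u)\cdot v$ is always nonnegative. If $|u|\le\sigma$, it is at least $\Phi_\sigma(|v|)/4$: there is equality for $|v|\le\sigma$, and convexity along rays gives the rest. Therefore
$$EF(S_i)\ge EF(S_{i-1})-E|\hat S_i-S_{i-1}|+\tfrac14E\big[\Phi_\sigma(|S_i-\hat S_i|);\ |\hat S_i|\le\sigma\big].$$
Summing gives (12).

For a martingale, (12) implies $E[\mathcal V;\max_i|S_i|\le\sigma]\le4E|S_I|$. Doob's inequality gives $\sigma P(\max_i|S_i|>\sigma)\le E|S_I|$. Adding the two proves (13). □

For the lower bounds it suffices to consider a sequence of schemes, possibly indexed by a subsequence, with $N=\lceil n^a\rceil$ and $\mathcal E_n\to0$. We may assume that they are all free or all of fixed size. Put $\bar h=0$ in the first case and $\bar h=\pi_1(h)$ in the second.

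Since $h$ is not constant, there is a point $x_0$ with $h_0:=h(x_0)-\bar h\ne0$. Choose an open ball $B$ about $x_0$ on which $|h-h(x_0)|\le|h_0|/10$, and a closed dyadic cube $D\subset B$. From now on, *good* means good for $h_0/|h_0|$.

**LEMMA 5.2.** *Let $\Omega_k\in\mathcal F_k'$ be the event on which the following hold.*

(i) *$Nw_k$ and $Nw_{k+1}$ lie in $[c,C]$, there are at most $CN$ particles during step $k$, and $|x_j'-x_j|\le n^{-2/5}$ for all $j$.*

(ii) *If $k$ is good, then $|\lambda_j-1|\le C\sqrt\delta$ for all $j$, and $\lambda_j\ge1+c\sqrt\delta$ whenever $x_j\in B$.*

*For suitable $c,C,\tau_0>0$, the probability that $\Omega_k$ holds for every $k$ with $1-\tau_0\le t_k<1$ tends to 1.*

*Proof.* By Doob's inequality, $\max_k\|M_k-p_1\|_*\to0$ in probability. By (3), $\|\Psi_{s,1}f-f\|\to0$ as $s\to1$, when $f$ is $1$ or a coordinate of $h$. Choose $\tau_0$ small. With probability tending to 1 we then have, for all $t_k\in[1-\tau_0,1]$,
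$$\tfrac12p_1(1)\le U_k(1)\le2p_1(1),\qquad|U_k(h)/U_k(1)-\pi_1(h)|\le|h_0|/10.$$
By a union bound, we may also suppose that the event in (9) occurs for no particle at any step. Since $Nw_k$ equals $1$ or $U_k(1)$, this gives (i).

At a good step, $\mu_j=1+h(x_j)\cdot\Delta_k+O(n^{-3/4})$. Hence
$$\lambda_j=1+(h(x_j)-\bar h_k)\cdot\Delta_k+O(n^{-3/4}),$$
where $\bar h_k=0$ for a free scheme and $\bar h_k=U_k(h)/U_k(1)$ otherwise. For $x_j\in B$, the scalar product is at least $(1-\frac4{10})|h_0|\sqrt\delta$. This gives (ii). □

**REMARK 5.3.** *With probability tending to 1, both distances in (6) are at least $cN^{-1/d}$.*

Indeed, $U_n$ has at most $CN$ atoms with probability tending to 1. Let $\varepsilon$ be a small multiple of $N^{-1/d}$. The function $\min(\varepsilon,\operatorname{dist}(\cdot,\operatorname{supp}U_n))$ vanishes on the atoms and equals $\varepsilon$ on at least half of the torus.

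This proves the lower bound for $d=3$ in Theorem 3.1(ii) and (iii), the last claim of Theorem 3.1(iii), and (6) for $a\ge d/4$.

## 6. The lower bound in dimensions five and higher

Let $d\ge5$ and $1/2<a<d/4$, so that $R_n=(\sqrt n/N)^{1/(d-2)}$. Fix $\kappa\in(0,1)$ and put
$$T=\lfloor n\kappa^2R_n^2\rfloor,\quad\tau=T\delta,\quad k_0=n-T,\quad\beta=\sqrt\kappa,\quad z=\beta\sqrt\delta\,T.$$
The restrictions on $a$ give $T\ge n^{1/3}$, $z\to\infty$, and $z\sqrt\delta\to0$. They also show that $\tau$ decays like a power of $n$.

A *root* is a particle which lies in $D$ at time $t_{k_0}$. Its descendants form its *family*. A family is *small* if it has at most $z$ members at every $t_k$ with $k_0\le k<n$, and *large* otherwise.

By Remark 3.3 and (2), for $k\ge k_0$,
$$E\big[\text{mass at time }t_k\text{ farther than }r\text{ from its ancestor at time }t_{k_0}\big]\le Ce^{-cr^2/\tau}.\tag{14}$$
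Let $\Omega^*$ be the event that, for all $k_0\le k<n$, the event $\Omega_k$ holds and every family lies in $B$ at time $t_k$. On $\Omega_k$ each particle has mass at least $c/N$. Since $nNe^{-c/\tau}\to0$, Lemma 5.2 and (14) give $P(\Omega^*)\to1$.

The next result shows that no scheme can keep much mass in small families.

**PROPOSITION 6.1.** *We have*
$$E[\text{mass at time 1 of all small families};\ \Omega^*]\le C\beta,\tag{15}$$
$$E[\text{number of large families};\ \Omega^*]\le CN/z.\tag{16}$$

*Proof.* Condition on $\mathcal F_{k_0}$ and fix a root. Let $Z_k$ be the size of its family at time $t_k$, and let $u_k$ be the corresponding part of $U_k$. Sums over $j$ below run over this family.

The process $u_k(\Psi_{t_k,1}1)$ is a nonnegative martingale which starts below $Cw_{k_0}$. In particular, $Eu_k(1)\le Cw_{k_0}$. If the family is large and $\Omega^*$ holds, this martingale reaches $cz/N$, which has probability at most $CNw_{k_0}/z$. Summing over the roots and using $EU_{k_0}(1)\le C$ proves (16).

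The size $Z_k$ is not a martingale, and its drift is too large to be summed in absolute value. We therefore work with a measure valued process whose drift is small and whose jumps control those of $Z_k$. Let $H$ be the dual of the Sobolev space $H^s(\mathbb T^d)$, with $s>d/2+2$. A positive measure $\nu$ satisfies $|\nu|_H\le C\nu(1)$. With $\gamma_k=\gamma_{t_k,1}$, define
$$S_k=\gamma_ku_k,\qquad S_k'=\gamma_{k+1}\,w_k\sum_j\mu_j\delta_{x_j'}.$$
By (5), $E[S_{k+1}\mid\mathcal F_k']=S_k'$. By (3),
$$\big|E[S_k'(f)\mid\mathcal F_k]-S_k(f)\big|=\big|u_k\big(\Psi_{t_k,t_{k+1}}(\gamma_{k+1}f)-\gamma_kf\big)\big|\le C\delta\|f\|_{C^2}u_k(1).$$
Since $H^s$ embeds in $C^2$, we may apply (12) to $S_{k_0},S_{k_0}',\dots,S_n$. For every $\sigma>0$ this gives
$$\sum_kE\big[\Phi_\sigma(|S_{k+1}-S_k'|_H);\ |S_k'|_H\le\sigma\big]\le Cw_{k_0}.\tag{17}$$
The functions $1/\gamma_{k+1}$ are bounded in $H^s$. Testing against them yields
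$$|S_{k+1}-S_k'|_H\ge cw_{k+1}\Big|Z_{k+1}-\sum_j\lambda_j\Big|.\tag{18}$$

Let $k$ be good. Let $G_k\in\mathcal F_k'$ be the event that $\Omega_k$ holds, the family lies in $B$ at time $t_k$, and $Z_k\le z$. On $G_k$ we have $|S_k'|_H\le\sigma:=Cz/N$ and
$$c\sqrt\delta\,Z_k\le\sum_j\lambda_j-Z_k\le C\sqrt\delta\,z\le\tfrac12.$$

Now $\zeta=Z_{k+1}-Z_k$ is an integer. If $\zeta\ge1$, the right side of (18) is therefore at least $c\zeta/N$. Since $z\ge1$, it follows that on $G_k$
$$\Phi_\sigma(|S_{k+1}-S_k'|_H)\ge\frac{c\,\zeta^+}{Nz}.$$
On the same event,
$$E[\zeta^+\mid\mathcal F_k']\ge E[\zeta\mid\mathcal F_k']\ge c\sqrt\delta\,Z_k,\qquad E[u_n(1)\mid\mathcal F_k']\le CZ_k/N.$$
Thus (17) implies
$$\sum_{k\ \mathrm{good}}E[u_n(1);G_k]\le Cw_{k_0}z/\sqrt\delta=C\beta Tw_{k_0}.$$
There are at least $cT$ good steps. Each $G_k$ contains the event that the family is small and $\Omega^*$ holds. Dividing by $cT$ and summing over the roots proves (15). □

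*Proof of Theorem 3.2.* Only (6) with $a<d/4$ remains. Let $\mathcal R$ be the set of positions of the roots of large families. Let $D_1$ and $D_2$ be the cubes concentric with $D$ with one half and one quarter of its side. Define
$$K=D_1^c\cup\{x:\operatorname{dist}(x,\mathcal R)\le\sqrt{\tau/\beta}\},\qquad f=\min(\sqrt\tau,\operatorname{dist}(\cdot,K)).$$

A particle outside $K$ at time 1 either belongs to a small family or is farther than $\sqrt{\tau/\beta}$ from its ancestor at time $t_{k_0}$. By (14) and (15),
$$E[U_n(f);\Omega^*]\le C\sqrt\tau(\beta+e^{-c/\beta})\le C\beta\sqrt\tau.$$

On the other hand, $f=\sqrt\tau$ on $D_2$ outside the balls of radius $2\sqrt{\tau/\beta}$ centered in $\mathcal R$. By (16), the expected total volume of these balls on $\Omega^*$ is at most
$$C\frac N{\beta\sqrt n\,\tau}\Big(\frac\tau\beta\Big)^{d/2}\le C\beta^{-1-d/2}\kappa^{d-2}=C\kappa^{(3d-10)/4}\le C\beta.$$

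The density of $p_1$ is bounded below, and $U_n(1)\to p_1(1)$ in probability. Markov's inequality therefore gives a constant $c_0>0$, independent of $\kappa$, such that
$$\min\{p_1(f),\pi_1(f)\}\ge2c_0\sqrt\tau,\qquad\max\{U_n(f),\bar U_n(f)\}\le c_0\sqrt\tau$$
outside an event of probability $C\beta+o(1)$. The function $f$ is 1-Lipschitz and bounded by 1, and $\sqrt\tau\sim\kappa R_n$. Changing $\kappa$ by a constant factor gives (6). □

Taking $a=1$ proves Theorem 3.1 for $d\ge5$.

## 7. The lower bounds in dimensions at most four

Let $N=n$. If one of the remaining lower bounds failed, there would be a subsequence of schemes violating it, and along that subsequence $\mathcal E_n=o(n^{-1/5})$. We assume this estimate and prove the bounds.

There are three cases. In each we use a set of dyadic scales $\ell$ and a number $\sigma(\ell)$, the order of the fluctuation that a cube of side $\ell$ must receive. The small constant $\ell_*$ is fixed below.

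| case | schemes | scales $\ell$ | $\sigma(\ell)^2$ |
|---|---|---|---|
| A | all, $d\le2$ | $\ell_*$ if $d=1$; all $\ell\in[n^{-1/5},n^{-1/6}]$ if $d=2$ | $\ell^d/n$ |
| B | independent, $d\le3$ | $\ell_*$ | $\ell^{d+2}/\sqrt n$ |
| C | minimal variance, $d=4$ | all $\ell\in[n^{-1/5},n^{-1/6}]$ | $\ell^{d+2}/\sqrt n$ |

Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ supported in $(0,1)^d$, and a ball $O$, such that $\varphi\ge c$ and $\partial_1\varphi\ge c$ on the concentric ball $\hat O$ of twice the radius. Fix also a nonzero smooth $\chi:\mathbb R^d\to[0,1]$ supported in $O$. For a dyadic cube $Q\subset D$, let $\varphi_Q,\chi_Q,O_Q,\hat O_Q$ be the copies obtained by translating and dilating the unit cube onto $Q$.

For a small $\eta>0$, put $k(\ell)=n-\lfloor\eta n\ell^2\rfloor$. The *window* of the scale $\ell$ consists of the steps $k$ with $k(\ell)\le k<k(\ell/2)$. Thus finer scales have later windows. For $Q$ of side $\ell$, let
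$$\Lambda_Q=M_{k(\ell/2)}(\varphi_Q)-M_{k(\ell)}(\varphi_Q).$$

**PROPOSITION 7.1.** *One can fix $\eta$ and $\ell_*$ so that the following holds in each case and at each of its scales $\ell$. There are $\mathcal F_{k(\ell)}$-measurable variables $v_Q\in[0,1]$ such that*
$$E[|\Lambda_Q|\mid\mathcal F_{k(\ell)}]\ge\tfrac15\sigma(\ell)v_Q,$$
*and the average of $Ev_Q$ over the dyadic cubes $Q\subset D$ of side $\ell$ is at least $c$.*

*Proof.* We first show that a typical ball $O_Q$ is well populated. Let $k$ be in the window. For any choice of signs, $f=\ell\sum_Q\pm\chi_Q$ satisfies $\|f\|\le\ell$ and $\operatorname{Lip}f\le C$. By (2),
$$\|\Psi_{t_k,1}f-f\|\le C\sqrt\eta\,\ell+\ell\|\Psi_{t_k,1}1-1\|.$$
Maximizing over the signs gives
$$E\sum_Q|U_k(\chi_Q)-p_1(\chi_Q)|\le C\big(\mathcal E_n/\ell+\sqrt\eta+\|\Psi_{t_k,1}1-1\|\big),$$
with $C$ independent of $\eta$. The right side is as small as we wish when $\eta$ is small and $n$ is large.

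There are at least $c\ell^{-d}$ cubes, and $p_1(\chi_Q)\ge c\ell^d$. Let $A_{Q,k}$ be the event that $\Omega_k$ holds and $O_Q$ contains at least $K=\lfloor c_1n\ell^d\rfloor$ particles at time $t_k$. For small $c_1$ and small $\eta\le\tau_0$, Markov's inequality shows that the average over $Q$ of $P(A_{Q,k})$ is at least $2/3$. Note that $K\to\infty$.

Put $g=\Psi_{t_{k+1},1}\varphi_Q$. By (3), after decreasing $\eta$ and choosing $\ell_*$ small, we have for $\ell\le\ell_*$
$$0\le g\le C\ \text{ on }\mathbb T^d,\qquad g\ge c\ \text{ and }\ \partial_1g\ge c/\ell\ \text{ on }\hat O_Q.\tag{19}$$
We now fix $\eta$ and $\ell_*$, and write $\sigma=\sigma(\ell)$.

We apply (13) to the martingale of conditional expectations of $\Lambda_Q$, along a refinement of the filtration specified in each case below. We claim that *a good step $k$ contributes at least $c\sigma/(n\ell^2)$ to $\mathcal V$ on $A_{Q,k}$*. In case C, an event of probability $o(1)$ is first removed from $A_{Q,k}$.

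The window contains at least $cn\ell^2$ good steps. The claim therefore gives $\min(\mathcal V/\sigma,1)\ge c$ times the proportion of good steps for which $A_{Q,k}$ occurs. The proposition follows with
$$v_Q=E[\min(\mathcal V/\sigma,1)\mid\mathcal F_{k(\ell)}].$$

To prove the claim, mark $K$ particles in $O_Q$ at time $t_k$ by an $\mathcal F_k$-measurable rule. If there are fewer than $K$, mark none.

*Case A.* Between $\mathcal F_k$ and $\mathcal F_k'$, reveal the trajectories of the marked particles one at a time. The increments are the corresponding summands of the motion term in (7).

By (19), for any real $y$, the set
$$\{x\in\hat O_Q:|g(x)-y|\le\varepsilon\sqrt\delta/\ell\}$$
meets each line in the first coordinate direction in length at most $C\varepsilon\sqrt\delta$. By the Gaussian upper bound, $x_j'$ falls in this set with probability at most $C\varepsilon$. By (9), with probability $1-o(1)$ we have $x_j'\in\hat O_Q$ and
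$$\mu_jg(x_j')=e^{h(x_j)\cdot\Delta_k}\big(g(x_j')+O(n^{-3/4})\big).$$

Choose $\varepsilon$ small. When $w_k\ge c/n$, each increment then has absolute value at least $c\sqrt\delta/(n\ell)$ with conditional probability at least $1/2$. Since $\sqrt\delta/(n\ell)\le\sigma$, the contribution to $\mathcal V$ is at least
$$\frac{cK\delta}{n^2\ell^2\sigma}\ge\frac{c\sigma}{n\ell^2}.$$

*Case B.* Between $\mathcal F_k'$ and $\mathcal F_{k+1}$, reveal the offspring numbers of the marked particles one at a time. On $A_{Q,k}$, each marked particle ends the step in $\hat O_Q$ and splits with probability at least $c\sqrt\delta$. By (19), a split gives an increment of at least $c/n$. Since $n\sigma\ge1$, the contribution is at least
$$\frac{cK\sqrt\delta}{n^2\sigma}\ge\frac{c\sigma}{n\ell^2}.\tag{20}$$

*Case C.* Take the whole branching term in (7) as one increment. The $\mathcal F_k'$-measurable variable $w_{k+1}\sum_j\lambda_jg(x_j')$ has mean $p_1(\varphi_Q)\le C\ell^4\le Cn^{-2/3}$. Remove from $A_{Q,k}$ the event that it exceeds $n^{-7/12}$, which has probability $O(n^{-1/12})$. On what remains,
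$$\sum_j|\lambda_j-1|g(x_j')\le C\sqrt\delta\,n\cdot n^{-7/12}=o(1).$$

Particles with $x_j\notin B$ have $g(x_j')\le Ce^{-c/\ell^2}$ and $|q_j-1|\le1$, and there are at most $Cn$ of them. Particles with $x_j\in B$ have $q_j\in\{1,2\}$ by minimal variance, so none of them can offset a birth by dying. If $\zeta$ is the number of marked particles which split, then
$$\sum_j(q_j-\lambda_j)g(x_j')\ge c\zeta-o(1),$$
with a deterministic error term.

When $\zeta\ge1$, the increment is therefore at least $c\zeta/n$, and its image under $\Phi_\sigma$ is at least $c\zeta/(n^2\sigma)$. Whatever the dependence, $E[\zeta\mid\mathcal F_k']\ge cK\sqrt\delta$. This gives the bound (20) again. □

*Proof of Theorem 3.1.* Let $J$ be the number of scales in use. We build a random test function, proceeding from coarse scales to fine ones. For $Q$ of side $\ell$, put
$$s_Q=\operatorname{sgn}\Lambda_Q-E[\operatorname{sgn}\Lambda_Q\mid\mathcal F_{k(\ell)}].$$
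Start with $f_\ell=0$ at the largest scale, and define
$$f_{\ell/2}=f_\ell+\ell\sum_Q\iota_Qs_Q\varphi_Q,\qquad\iota_Q=1\{|\nabla f_\ell(x_Q)|\le L\sqrt J\}.$$
Here the sum is over the dyadic cubes of side $\ell$ in $D$, $x_Q$ is the center of $Q$, and $L$ is a large constant. The function $f_\ell$ and the indicators $\iota_Q$ are $\mathcal F_{k(\ell)}$-measurable. Let $f$ be the final function.

Summing geometric series gives $\|f_\ell\|\le C$ and $\|\nabla^2f_\ell\|\le C/\ell$. Hence $|\nabla f_{\ell/2}|\le L\sqrt J+C$ on every cube with $\iota_Q=1$. Elsewhere $f_{\ell/2}=f_\ell$. By induction,
$$\operatorname{Lip}f\le L\sqrt J+C.$$

For fixed $x$, the vectors $\nabla f_\ell(x)$ form a martingale as $\ell$ decreases, with at most $J$ bounded increments. By Chebyshev's inequality, $P(\iota_Q=0)\le C/L^2$. We can therefore fix $L$ so that the average of $E[\iota_Qv_Q]$ is at least $c$ at every scale.

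The variable $s_Q$ is $\mathcal F_{k(\ell/2)}$-measurable, and both $s_Q$ and $\Lambda_Q$ are centered given $\mathcal F_{k(\ell)}$. Thus the parts of the martingale $M(\varphi_Q)$ before and after the window do not contribute, and
$$E[\iota_Qs_Q(U_n-p_1)(\varphi_Q)]=E[\iota_Qs_Q\Lambda_Q]=E[\iota_Q|\Lambda_Q|].$$
Summing and using Proposition 7.1, we obtain
$$C\sqrt J\,\mathcal E_n\ge E(U_n-p_1)(f)\ge c\sum_\ell\ell^{1-d}\sigma(\ell).$$

With the single scale $\ell_*$, this gives $\mathcal E_n\ge cn^{-1/2}$ in case A with $d=1$, and $\mathcal E_n\ge cn^{-1/4}$ in case B.

Otherwise $J\asymp\log n$. Every summand equals $n^{-1/2}$ in case A with $d=2$, and $n^{-1/4}$ in case C. In both situations $\mathcal E_n\ge cr_n$.

Together with Propositions 4.1 and 4.2, Remark 5.3, and section 6, this proves the theorem. □

## 8. Consequences for implementation

For the models of section 2, Theorem 3.2 says how often one can afford to resample when $d\ge5$. Within its polynomial range, $N$ particles can match the order of accuracy of $N$ exact draws if and only if the number of resampling steps is $O(N^{4/d})$. With $N=n$, the best cloud is worth $n^{d/(2d-4)}$ exact draws, which is $n^{3/4}$ in dimension six.

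The proof of (6) uses only the conditional law of each single trajectory given $\mathcal F_k$. Coupling the motions of the particles therefore does not help either. To do better one must leave the class of section 3, for example by keeping unequal weights, by moving the offspring as in [17], or by giving up (5) conditionally on the past, as the tickets of [14] do.

Two matters are not settled here. For $d=4$ and schemes without minimal variance, our bounds differ by a factor $\sqrt{\log n}$. Also, we have not treated degenerate or noncompact signals, such as the six-dimensional tracking example of [7].

## References

[1] M. Ajtai, J. Komlós, and G. Tusnády, *On optimal matchings*, Combinatorica, 4 (1984), pp. 259–264.

[2] D. G. Aronson, *Non-negative solutions of linear parabolic equations*, Ann. Scuola Norm. Sup. Pisa, 22 (1968), pp. 607–694.

[3] S. G. Bobkov and M. Ledoux, *A simple Fourier analytic proof of the AKT optimal matching theorem*, Ann. Appl. Probab., 31 (2021), pp. 2567–2584.

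[4] D. L. Burkholder, *Martingale transforms*, Ann. Math. Statist., 37 (1966), pp. 1494–1504.

[5] N. Chopin, S. S. Singh, T. Soto, and M. Vihola, *On resampling schemes for particle filters with weakly informative observations*, Ann. Statist., 50 (2022), pp. 3197–3222.

[6] D. Crisan, *Exact rates of convergence for a branching particle approximation to the solution of the Zakai equation*, Ann. Probab., 31 (2003), pp. 693–718.

[7] D. Crisan, J. Gaines, and T. Lyons, *Convergence of a branching particle method to the solution of the Zakai equation*, SIAM J. Appl. Math., 58 (1998), pp. 1568–1590.

[8] D. Crisan and T. Lyons, *Minimal entropy approximations and optimal algorithms*, Monte Carlo Methods Appl., 8 (2002), pp. 343–355.

[9] M. H. A. Davis, *On a multiplicative functional transformation arising in nonlinear filtering theory*, Z. Wahrsch. Verw. Gebiete, 54 (1980), pp. 125–139.

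[10] D. A. Dawson and K. J. Hochberg, *The carrying dimension of a stochastic measure diffusion*, Ann. Probab., 7 (1979), pp. 693–703.

[11] J. Fontbona and F. Muñoz-Hernández, *Quantitative mean-field limit for interacting branching diffusions*, Electron. J. Probab., 27 (2022).

[12] A. Friedman, *Partial Differential Equations of Parabolic Type*, Prentice-Hall, Englewood Cliffs, NJ, 1964.

[13] M. Gerber, N. Chopin, and N. Whiteley, *Negative association, ordering and convergence of resampling methods*, Ann. Statist., 47 (2019), pp. 2236–2260.

[14] M. Hairer and J. Weare, *Improved diffusion Monte Carlo*, Comm. Pure Appl. Math., 67 (2014), pp. 1995–2021.

[15] M. Huesmann, F. Mattesini, and D. Trevisan, *Wasserstein asymptotics for the empirical measure of fractional Brownian motion on a flat torus*, Stochastic Process. Appl., 155 (2023), pp. 1–26.

[16] M. A. Kouritzin and W. Sun, *Rates for branching particle approximations of continuous-discrete filters*, Ann. Appl. Probab., 15 (2005), pp. 2739–2772.

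[17] M. Li, C. Meng, and J. S. Liu, *Free-support Wasserstein resampling in sequential Monte Carlo*, preprint, arXiv:2610.17924, 2026.

[18] Y. Li, W. Wang, K. Deng, and J. S. Liu, *Stratification and optimal resampling for sequential Monte Carlo*, Biometrika, 109 (2022), pp. 181–194.

[19] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, Springer, Heidelberg, 2014.

[20] F.-Y. Wang and J.-X. Zhu, *Limit theorems in Wasserstein distance for empirical measures of diffusion processes on Riemannian manifolds*, Ann. Inst. H. Poincaré Probab. Statist., 59 (2023), pp. 437–475.

[21] Y. Zhu, C. Wang, M. Chen, and Y. Lu, *Stein guidance without gradients: Discretization uniform diffusion inference time scaling beyond particle SMC*, preprint, arXiv:2611.28654, 2026.
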